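# Simple Aliasing Matrices for Sparse Fourier Recovery from Few Equispaced Grids

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how many equispaced grids of at most $M$ points are needed to determine every $k$-sparse signal of bandwidth $N$. Let $r=\log N/\log M\ge 2$ and $N\ge 64$. Known constructions use order $kr$ grids. We show that more than $\frac14 r\log k$ grids are necessary, and we deterministically construct $O(r\log k)$ grids which suffice when $\log^2(r\log k)$ is at most a small multiple of $\log\log N$. For each fixed $\gamma\in(0,1)$ and large $N$, we show that $O((r\log k)^{1+\gamma})$ grids suffice when $\log k\le(\log N)^{1-\gamma}$ and $r\le(\log N)^{c(\gamma)}$. For every $k\le N$ and fixed $\alpha>0$, we show that $\exp(O((\log\log N)^2))$ grids of $k^{1+\alpha}(\log N)^{O(1)}$ points suffice. All three constructions allow stable recovery in the $\ell_1$ norm. In contrast, any matrix with the Restricted Isometry Property (RIP) that is computed from grid samples needs $\Omega(kr)$ grids when $2k\le\sqrt N$ and $5M^2\le N$. Our grid sizes share prime factors in patterns given by combinatorial designs and by dense Ruzsa–Szemerédi graphs.**

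***Index Terms*—Fourier transforms, Aliasing, Chinese Remainder Theorem, Expander graphs, Signal processing**

## I. Introduction

Sampling a periodic function at $m$ equispaced points reveals the sum of its Fourier coefficients over each residue class modulo $m$. Iwen [1] showed that a short list of prime values of $m$ yields an RIP matrix, and hence a deterministic sampling scheme for all signals with sparse spectra. Such a scheme needs only a bank of synchronized uniform samplers and one FFT per sampler. Its basic cost parameters are the number $K$ of samplers and their largest rate $M$.

Let $N$ be the bandwidth, let $k$ be the sparsity, and set $r=\log N/\log M$. The argument of [1], run with primes of size about $M$, uses $O(kr)$ grids. The later deterministic aliasing schemes in [2], [3] also use at least $k$ grids. Cheraghchi and Indyk [4] observed that $\Omega(k)$ grids are needed if every single frequency is to be isolated. Far fewer suffice for one fixed signal and random grids [2], or for signals with random supports [5]. Our concern is a single set of grids that works for every signal.

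We show that the factor $k$ can be reduced exponentially. Assume $2\le k\le N$, $N\ge64$ and $2\le M\le\sqrt N$.

1. More than $\frac14r\log k$ grids are always needed.
2. If $\log^2(r\log k)\le c\log\log N$ for a small constant $c$, then $O(r\log k)$ grids suffice. For fixed $r$ and large $N$, this range contains every sparsity polylogarithmic in $N$.
3. Fix $\gamma\in(0,1)$. If $N$ is large, $\log k\le(\log N)^{1-\gamma}$ and $r\le(\log N)^{c(\gamma)}$, then $O((r\log k)^{1+\gamma})$ grids suffice.
4. Fix $\alpha\in(0,1)$. For every $k\le N$, there are $\exp(O((\log\log N)^2))$ grids of at most $k^{1+\alpha}(\log N)^{O(1)}$ points which suffice. The total number of samples is then $k^{1+\alpha}\exp(O((\log\log N)^2))$, whereas it is quadratic in $k$ in [1]–[3].
5. If $2k\le\sqrt N$ and $5M^2\le N$, then no linear processing of $o(kr)$ grids produces an RIP matrix.

Thus the grid count in [1] is of the right order for the RIP, but not for recovery. Our recovery guarantee bounds the $\ell_1$ error by the $\ell_1$ tail. It is weaker than the $\ell_2/\ell_1$ guarantee of [1], and we make no claim of sublinear decoding time.

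We prove the upper bounds by making reduction modulo a few integers into a lossless expander. For polynomials over finite fields, such expanders are known from [6], [7], and linear expanders were used for the Walsh–Hadamard transform in [4]. Those constructions rely on Frobenius powers or on derivatives, which have no evident counterpart for the integers. Li and Nakos [8] note that the connection with condensers does not carry over to the cyclic Fourier transform. Random puncturing gives a polynomial saving in $k$ for general codes [9]. The explicit RIP matrices of [10], [11] pass the quadratic barrier, but they have barely more columns than rows and do not arise from grids.

The idea behind our construction is that moduli with well-arranged common factors constrain each other's collisions. An entropy inequality turns any covering of a nearly complete bipartite graph by large induced matchings into a good list of moduli. We have not seen this connection used before. We apply it to two known structures. The first is the Nisan–Wigderson design [12], in the weak form of [13]. Our proof of item 4 adapts Trevisan's extractor [14] and the lossless condenser of Ta-Shma, Umans and Zuckerman [15] to residues. For item 2 we exchange the roles that seeds and code symbols have in those works. The second structure is the Ruzsa–Szemerédi graph of Alon, Moitra and Sudakov [16], which gives the wide range of $k$ in item 3. The proof of item 1 is the switching-component argument of discrete tomography (see [17]), and item 5 is related to Chandar's bound for binary matrices [18].

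Section II gives definitions and the recovery theorem that we quote. Section III constructs the moduli. Section IV returns to Fourier sampling and proves both lower bounds. Section V states the consequences and the remaining gaps.

## II. Preliminaries

Logarithms written $\log$ have base 2, and $[N]=\{0,\dots,N-1\}$. Given a list of moduli $m_1,\dots,m_K$, with repetition allowed, its *aliasing matrix* $\mathcal M$ has one row for each pair $(j,h)$ with $h\in[m_j]$. Its entries are

$$\mathcal M_{(j,h),\omega}=\begin{cases}1&\text{if }\omega\equiv h \bmod m_j,\\0&\text{otherwise,}\end{cases}\qquad \omega\in[N].$$

Up to scaling, this is the matrix of [1] with the primes replaced by arbitrary integers.

An element $\omega$ of a set $S\subseteq[N]$ *collides modulo $m$* if it is congruent modulo $m$ to another element of $S$. We call the list *$(k,\epsilon)$-isolating* if the following holds for every nonempty $S\subseteq[N]$ with $|S|\le2k$: at most $\epsilon K|S|$ pairs $(\omega,j)$ with $\omega\in S$ are such that $\omega$ collides modulo $m_j$.

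In that case the columns indexed by $S$ meet at least $(1-\epsilon)K|S|$ rows, so $\mathcal M$ is the adjacency matrix of a lossless expander. If $\epsilon<1$, the support of any nonzero $2k$-sparse vector meets some row exactly once. Hence $\mathcal M$ is injective on $k$-sparse vectors.

Let $\sigma_k(x)$ be the $\ell_1$ distance from $x$ to the $k$-sparse vectors. The following is due to Berinde et al. [19]. For complex vectors see [20, Chapter 13].

**Theorem 1.** *Let $\mathcal M$ be a binary matrix with $K$ ones in each column. Suppose that every set $S$ of at most $2k$ columns meets at least $\frac{11}{12}K|S|$ rows. Let $x\in\mathbb C^N$ satisfy $\|\mathcal Mx-y\|_1\le K\tau$, and let $x'$ minimize $\|z\|_1$ subject to $\|\mathcal Mz-y\|_1\le K\tau$. Then*
$$\|x-x'\|_1\le C_1(\sigma_k(x)+\tau)$$
*for an absolute constant $C_1$.*

We write $H$ for Shannon entropy in bits. The Chinese Remainder Theorem enters our constructions through the next lemma.

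**Lemma 1.** *Let $q_a$, $a\in\mathcal A$, be positive integers such that each of $1,\dots,N-1$ is divisible by at most $\lambda|\mathcal A|$ of them. If $Y$ is uniform on a subset of $[N]$ of size $s$, then*
$$\frac1{|\mathcal A|}\sum_{a}H(Y\bmod q_a)\ \ge\ -\log\left(\frac1s+\Big(1-\frac1s\Big)\lambda\right).$$

*Proof:*

Let $Y'$ be an independent copy of $Y$, and put $\pi_a=\Pr[Y\equiv Y'\bmod q_a]$. Jensen's inequality gives $H(Y\bmod q_a)\ge-\log\pi_a$. The average of $\pi_a$ is at most $1/s+(1-1/s)\lambda$. A second application of Jensen's inequality completes the proof. □

## III. Deterministic Construction of Moduli

This section proves our main result.

**Theorem 2.** *Fix $\epsilon\in(0,1)$. Let $N\ge64$ and $2\le k\le N$. In parts (a) and (b), let $2\le M\le\sqrt N$ and $r=\log N/\log M$.*

*(a) Put $B=500\,\epsilon^{-1}r\log k$. If $2\log^2B\le\log\log N$, there is a $(k,\epsilon)$-isolating list of at most $B$ moduli, each at most $M$.*

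*(b) For each $\gamma\in(0,1)$ there are $c,C>0$, depending only on $\gamma$ and $\epsilon$, with the following property. If $N\ge C$, $r\le(\log N)^c$ and $\log k\le(\log N)^{1-\gamma}$, there is a $(k,\epsilon)$-isolating list of at most $C(r\log k)^{1+\gamma}$ moduli, each at most $M$.*

*(c) For each $\alpha\in(0,1)$ there is $C$, depending only on $\alpha$ and $\epsilon$, for which there is a $(k,\epsilon)$-isolating list of at most $2^{C(\log\log N)^2}$ moduli, each at most $k^{1+\alpha}(\log N)^C$.*

*The lists can be computed deterministically, in time $(\log N)^{O(1)}$ for (a) and (b), and in time $2^{O((\log\log N)^2)}$ for (c).*

### A. Moduli with Shared Factors

Let $\mathcal A$ and $\mathcal J$ be finite sets, and let $I\subseteq\mathcal A\times\mathcal J$. The set $\mathcal A$ will index factors $q_a$, and $\mathcal J$ will index the moduli

$$m_j=\operatorname{lcm}\{q_a:(a,j)\in I\}.\tag{1}$$

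A *ladder* is a sequence of pairs $(a_1,j_1),\dots,(a_t,j_t)$ such that $(a_l,j_i)\in I$ whenever $l<i$. For example, any induced matching in the complement of $I$ is a ladder. We call $(\mathcal A,\mathcal J,I)$ a *$(u,\delta)$-system* if

- $|I|\le\delta|\mathcal A||\mathcal J|$, and
- the pairs outside $I$ can be covered by at most $|\mathcal A||\mathcal J|/u$ ladders.

Exchanging $\mathcal A$ with $\mathcal J$ and reversing every ladder gives another $(u,\delta)$-system, which we call the *transpose*.

A small $\delta$ keeps the moduli small. A large $u$ forces a typical modulus to predict the residue modulo a typical factor, even one that does not divide it.

**Lemma 2.** *Take a $(u,\delta)$-system and define $m_j$ by Equation 1. Let $X$ and $Z$ be random variables with finite ranges, with $X$ integer valued. Then*
$$\frac1{|\mathcal A||\mathcal J|}\sum_{a,j}H(X\bmod q_a\mid X\bmod m_j,\,Z)\ \le\ \frac{H(X\mid Z)}{u}.$$

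*Proof:*

The terms with $(a,j)\in I$ vanish. Along a ladder, $X\bmod m_{j_i}$ determines $X\bmod q_{a_l}$ for every $l<i$. Therefore
$$\sum_iH(X\bmod q_{a_i}\mid X\bmod m_{j_i},Z)\le\sum_iH\big(X\bmod q_{a_i}\mid (X\bmod q_{a_l})_{l<i},Z\big).$$
By the chain rule, the right side is at most $H(X\mid Z)$. Now sum over the ladders. □

**Lemma 3.** *Let $M$ and $r$ be as in Theorem 2. Suppose we have a $(u,\delta)$-system for which $n=|\mathcal A|\ge2$ and*
$$u\ge\frac{10\log k}{\epsilon},\qquad\delta\le\frac1{8r},\qquad n\log n\le\log N.\tag{2}$$
*Then there is a $(k,\epsilon)$-isolating list of at most $|\mathcal J|$ moduli, each at most $M$.*

*Proof:*

Put $Q=N^{2/n}$. Then $Q\ge n^2$, so the first $n$ primes are at most $Q$. Assign these primes to the elements of $\mathcal A$, and let $q_a$ be the least power of the prime assigned to $a$ that is at least $Q$. The $q_a$ are pairwise coprime and lie in $[Q,Q^2]$. A positive integer below $N$ is therefore divisible by fewer than $n/2$ of them.

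Let $X$ be uniform on a nonempty set $S$ with $|S|\le2k$. Conditioned on $X\bmod m_j$, it is uniform on a residue class of $S$. If that class has at least two elements, Lemma 1 with $\lambda=1/2$ gives average entropy at least $\log(4/3)>2/5$. Let $\phi_j$ be the fraction of $S$ that collides modulo $m_j$. Lemma 2 gives
$$\frac25\cdot\frac1{|\mathcal J|}\sum_j\phi_j\le\frac{\log(2k)}u\le\frac{\epsilon}{5}.$$
So the average of $\phi_j$ over $\mathcal J$ is at most $\epsilon/2$.

Keep only those $j$ that occur in at most $2\delta n$ pairs of $I$. This selection does not depend on $S$, and it retains at least half of $\mathcal J$. The average of $\phi_j$ over the retained $j$ is thus at most $\epsilon$. Each retained modulus is at most $Q^{4\delta n}=N^{8\delta}\le M$. □

### B. Two Systems

Our first system comes from the weak designs of [13]. Let $\ell,P,u$ be positive integers, and put $\rho=(1+1/P)^\ell$. Let $D=[\ell]\times[P]$. We choose functions $g_1,\dots,g_u:[\ell]\to[P]$ whose graphs $S_i\subseteq D$ satisfy

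$$\sum_{l<i}2^{|S_l\cap S_i|}\le\rho\,(i-1)\qquad\text{for all }i.\tag{3}$$

For a uniformly random $g_i$, each term on the left has expectation $\rho$. The functions can therefore be found one at a time by trying all $P^\ell$ candidates.

For $y\in\{0,1\}^D$, write $y_i=(y(t,g_i(t)))_{t\in[\ell]}\in\{0,1\}^\ell$. Define
$$\mathcal A=\{0,1\}^\ell,\qquad\mathcal J=\{(i,z):1\le i\le u,\ z\in\{0,1\}^{D\setminus S_i}\}.$$
Put $(a,(i,z))$ in $I$ if $a=y_l$ for some $l<i$ and some $y$ that extends $z$.

**Lemma 4.** *This is a $(u,\rho u/2^\ell)$-system with $|\mathcal A|=2^\ell$ and $|\mathcal J|=u2^{\ell P-\ell}$. The element $(i,z)$ occurs in at most $\rho(i-1)$ pairs of $I$.*

*Proof:*

As $y$ ranges over the extensions of $z$, the string $y_l$ takes $2^{|S_l\cap S_i|}$ values. Equation 3 then gives the last assertion and the density bound.

For each $y$, the pairs $(y_i,(i,y|_{D\setminus S_i}))$ with $i=1,\dots,u$ form a ladder. Every pair in $\mathcal A\times\mathcal J$ lies in one of these ladders, and there are $2^{\ell P}=|\mathcal A||\mathcal J|/u$ of them. □

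This system is very unbalanced. The next one has both sides of size close to $u$. It is a bipartite form of the geometric construction in [16], and we include a proof with the parameters that we need.

**Lemma 5.** *For integers $b\ge13$ and $d\ge1$, there is a $\big((b/12)^d,\,2e^{-2d/b^4}\big)$-system with $|\mathcal A|=|\mathcal J|=b^d$.*

*Proof:*

Take $\mathcal A=\mathcal J=[b]^d$. Let $\mu$ be the mean of $\|a-j\|_2^2$ over all pairs, and set
$$I=\{(a,j):\ \big|\|a-j\|_2^2-\mu\big|>d\}.$$
The squared distance is a sum of $d$ independent terms in $[0,b^2]$. Hoeffding's inequality gives the density bound.

Sort the pairs outside $I$ by their sum $a+j$, which takes at most $(2b)^d$ values. Suppose that $(a,j)$ and $(a',j')$ lie outside $I$ and have the same sum. The parallelogram law gives
$$\|a-j'\|_2^2=\|a'-j\|_2^2=\tfrac12\big(\|a-j\|_2^2+\|a'-j'\|_2^2\big)-\|a-a'\|_2^2.$$
If $\|a-a'\|_2^2>2d$, this is less than $\mu-d$. Both $(a,j')$ and $(a',j)$ then lie in $I$.

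The number of $v\in\mathbb Z^d$ with $\|v\|_2^2\le2d$ is at most
$$e^{d/2}\Big(\sum_{t\in\mathbb Z}e^{-t^2/4}\Big)^d\le(1.65\cdot3.55)^d<6^d.$$
Hence the pairs with a given sum can be colored greedily with $6^d$ colors so that distinct pairs of one color satisfy $\|a-a'\|_2^2>2d$. Each color class is a ladder in any order. We have used at most $(12b)^d=b^{2d}/(b/12)^d$ ladders. □

*Proof of Theorem 2(a):*

Put $u=\lceil10\epsilon^{-1}\log k\rceil\le11\epsilon^{-1}\log k$. Let $\ell$ be the least integer with $2^\ell\ge22ru$, so that $2^\ell\le B$. Apply Lemma 4 with $P=\ell$. Then $\rho\le e$, and the density is at most $e/(22r)\le1/(8r)$.

Now take the transpose. It has $|\mathcal J|=2^\ell\le B$ and $n=|\mathcal A|=u2^{\ell^2-\ell}\le2^{\ell^2}$. By hypothesis, $n\log n\le2^{2\ell^2}\le\log N$. Lemma 3 applies. □

*Proof of Theorem 2(b):*

Take $u$ as above. Fix an integer $b\ge13$ with $(b/12)^{1+\gamma}\ge b$, and put
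$$\theta=\frac{2}{b^4\ln b},\qquad P=\lceil4/\gamma\rceil,\qquad c=\frac1{8P(1+1/\theta)}.$$

Suppose first that $u^\theta\ge16r$. Use Lemma 5 with the least $d$ for which $(b/12)^d\ge u$. Since $d\ge\ln u/\ln b$, the density is at most $2u^{-\theta}\le1/(8r)$. Both sides of the system have size
$$n=b^d\le b\,u^{1+\gamma}=O\big((\log N)^{1-\gamma^2}\big).$$
Equation 2 therefore holds for large $N$, and Lemma 3 gives $O((\log k)^{1+\gamma})$ moduli.

Suppose instead that $u^\theta<16r$. Let $\ell$ be the least integer with $2^{\ell(1-2/P)}\ge8ru$. Since $(1-2/P)^{-1}\le1+\gamma$, we have $2^\ell\le2(8ru)^{1+\gamma}$. In Lemma 4 we have $\rho\le2^{2\ell/P}$, so the density is at most $1/(8r)$. The transposed system has $|\mathcal J|=2^\ell$ and $n\le2^{\ell P}$. Thus
$$n\log n\le2^{2\ell P}=O\big((ru)^{4P}\big)=O\big(r^{4P(1+1/\theta)}\big)=O\big(\sqrt{\log N}\big).$$
Again Equation 2 holds for large $N$, and Lemma 3 gives $O((r\log k)^{1+\gamma})$ moduli. □

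### C. Nearly Linear Grid Sizes

Lemma 3 credits each factor with only a constant amount of entropy. To make the moduli nearly linear in $k$, we need almost every bit of almost every factor to count. We build each modulus in three stages.

*Proof of Theorem 2(c):*

We may assume that $N$ is large in terms of $\alpha$ and $\epsilon$. Otherwise we use the single modulus $N$ and increase $C$. Put
$$\eta=\frac{\alpha\epsilon}{200},\qquad\ell=\Big\lceil\frac4\eta\log\log N\Big\rceil,\qquad n=2^\ell,\qquad v=\Big\lceil\frac{\log(2k)}{\ell}\Big\rceil.$$
Let $q_a$, $a\in\{0,1\}^\ell$, be the first $n$ primes. For large $N$ they are at most $Q=n^{1+\eta}$. An integer below $N$ has at most $\log N$ prime factors, so Lemma 1 applies with $\lambda=n^{\eta/4-1}$.

Let $X$ be uniform on a nonempty set $S$ with $|S|\le2k$, and write $h=\log|S|\le v\ell$. None of the moduli below depends on $S$.

*Stage 1.* Take the system of Lemma 4 with $v$ in place of $u$, and with $P=\lceil\ell/\eta\rceil$. Then $\rho\le1+2\eta$. Denote its moduli from Equation 1 by $w_{i,z}$. They satisfy
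$$w_{i,z}\le Q^{(1+2\eta)i}\le2^{(1+4\eta)i\ell}.$$
For $y\in\{0,1\}^D$, set $m_y=\operatorname{lcm}(q_{y_1},\dots,q_{y_v})\le Q^v$.

Choose $y$ uniformly at random, and write $z_i=y|_{D\setminus S_i}$. Since $q_{y_l}$ divides $w_{i,z_i}$ for $l<i$, the chain rule gives

$$H(X\bmod m_y)\ge\sum_{i=1}^vH(X\bmod q_{y_i}\mid X\bmod w_{i,z_i}).\tag{4}$$

Consider an index $i\ge1$ with $(1+4\eta)i\ell+2\ell\le h$. The residue classes of $S$ modulo $w_{i,z_i}$ that have fewer than $n$ elements contain at most a fraction $nw_{i,z_i}/|S|\le1/n$ of $S$. Given $z_i$, the string $y_i$ is uniform. Applying Lemma 1 to the other classes, we find that the $i$th term of Equation 4 has expectation at least
$$(1-1/n)\big((1-\eta/4)\ell-1\big)\ge(1-\eta)\ell.$$
There are at least $(1-4\eta)h/\ell-3$ such indices, and all of them are at most $v$. Hence $\mathbb E_yH(X\bmod m_y)\ge(1-5\eta)h-3\ell$, which gives

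$$\mathbb E_y\,H(X\mid X\bmod m_y)\le(5\eta v+3)\ell.\tag{5}$$

*Stage 2.* Take a second system from Lemma 4, with the same $\ell$ and the same factors, and with
$$P=\ell,\qquad u=\lceil6(5\eta v+3)/\epsilon\rceil.$$
Its moduli $m'_j$ are at most $Q^{3u}$. Apply Lemma 2 with $Z=X\bmod m_y$, and average over $y$. By Equation 5,
$$\mathbb E_{y,j,a}\,H\big(X\bmod q_a\mid X\bmod\operatorname{lcm}(m_y,m'_j)\big)\le\epsilon\ell/6.$$
By Lemma 1, a residue class of $S$ with more than $\sqrt n$ elements has average entropy at least $\ell/2-1\ge\ell/3$. On average over $(y,j)$, such classes therefore contain at most a fraction $\epsilon/2$ of $S$.

*Stage 3.* Consider an element whose class modulo $\operatorname{lcm}(m_y,m'_j)$ has at most $\sqrt n$ members. It is congruent modulo $q_a$ to another member for at most a fraction $\lambda\sqrt n\le n^{-1/4}\le\epsilon/2$ of all $a$. It follows that the list of all integers
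$$\operatorname{lcm}(m_y,m'_j,q_a),$$
indexed by the triples $(y,j,a)$, is $(k,\epsilon)$-isolating.

The list has length $2^{O(\ell^2)}$. The logarithm of each modulus is at most
$$(1+\eta)\ell(v+3u+1)\le(1+\eta)(1+90\eta/\epsilon)\log k+O(\ell)\le(1+\alpha)\log k+O(\ell).$$
Since $\ell=O(\log\log N)$, part (c) follows. □

In all three parts, the construction searches for the functions in Equation 3 or lists $[b]^d$, generates the first $n$ primes, and forms products. This takes time polynomial in $\log N$ and in the sizes of the systems used. The stated time bounds follow.

## IV. The Fourier Case

Let $f(t)=\sum_{\omega\in\mathbb Z}\hat f(\omega)e^{\mathbf i\omega t}$, where $\hat f$ is absolutely summable. The *grid of size $m$* is $\{2\pi s/m:s\in[m]\}$. The DFT of the samples on this grid is

$$\frac1m\sum_{s\in[m]}f\Big(\frac{2\pi s}m\Big)e^{-2\pi\mathbf ihs/m}=\sum_{\omega\equiv h\bmod m}\hat f(\omega),\qquad h\in[m].\tag{6}$$

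We take the band to be $[N]$. Any other band of $N$ consecutive integers reduces to this one by modulation. If $\hat f$ is supported in $[N]$, then knowing $f$ on the grids of sizes $m_1,\dots,m_K$ is equivalent to knowing $\mathcal M\hat f$.

Let $K^*(N,k,M)$ be the least number of grids, each of size at most $M$, whose samples distinguish all $f$ that have at most $k$ frequencies, all in $[N]$. Set $K^*=\infty$ if no such family exists.

**Theorem 3.** *If $N\ge64$, $2\le k\le N$ and $2\le M\le\sqrt N$, then*
$$K^*(N,k,M)>\lfloor r/2\rfloor\lfloor\log2k\rfloor\ge\tfrac14\,r\log k.$$

*Proof:*

Put $d=\lfloor\log2k\rfloor$, and suppose that we have at most $\lfloor r/2\rfloor d$ grids. Divide their sizes into $d$ groups of at most $\lfloor r/2\rfloor$. Let $W_i\le\sqrt N$ be the product of the sizes in the $i$th group, and consider
$$F(t)=\prod_{i=1}^d\big(1-e^{\mathbf iW_it}\big).$$
This function is nonzero, yet it vanishes on every grid. Its degree is at most $\sqrt N\log(2N)\le N-1$, and it has at most $2^d\le2k$ terms. It is therefore the difference of two distinct $k$-sparse signals with identical samples. □

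### A. RIP Matrices

A matrix $\Phi$ has RIP$(N,k,\frac12)$ if $\frac12\|x\|_2^2\le\|\Phi x\|_2^2\le\frac32\|x\|_2^2$ for every $k$-sparse $x\in\mathbb C^N$. Any linear measurement of $\hat f$ that is computed from grid samples has the form $\Phi=R\mathcal M$. The next theorem places no restriction on $R$, so $\Phi$ need not be binary or sparse.

**Theorem 4.** *Suppose that $M\ge2$, $5M^2\le N$ and $2k\le\sqrt N$. Let $\mathcal M$ be the aliasing matrix of $K$ moduli, each at most $M$. If $R\mathcal M$ has RIP$(N,k,\frac12)$ for some matrix $R$, then*
$$K>\lfloor r/2\rfloor\,(k/9-1).$$

*Proof:*

Let $T\subset[0,1)$ consist of the fractions whose denominators divide one of the moduli. Expanding each row of $\mathcal M$ in characters, we can write column $\omega$ of $\Phi=R\mathcal M$ as
$$\sum_{\xi\in T}e^{2\pi\mathbf i\omega\xi}\,\beta_\xi$$
for some vectors $\beta_\xi$. Give $\xi$ the weight $\nu(\xi)=\|\beta_\xi\|_2^2$.

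The points of $T$ are $M^{-2}$-separated modulo 1. Let $L=\lfloor N/2\rfloor\ge2M^2$. For any scalars $c_\xi$, the Montgomery–Vaughan inequality [21] gives
$$\Big|\sum_{\omega\in[L]}\Big|\sum_\xi c_\xi e^{2\pi\mathbf i\omega\xi}\Big|^2-L\sum_\xi|c_\xi|^2\Big|\le M^2\sum_\xi|c_\xi|^2.$$
Applying this coordinatewise to vectors $c_\xi$, we obtain

$$\frac12\sum_\xi\|c_\xi\|_2^2\le\frac1L\sum_{\omega\in[L]}\Big\|\sum_\xi e^{2\pi\mathbf i\omega\xi}c_\xi\Big\|_2^2\le\frac32\sum_\xi\|c_\xi\|_2^2.\tag{7}$$

Every column of $\Phi$ has squared norm at least $1/2$. Taking $c_\xi=\beta_\xi$ in Equation 7 shows that $\nu(T)\ge1/3$.

Now take any group of at most $\lfloor r/2\rfloor$ moduli. Let $W\le\sqrt N$ be their product, and let $T'\subseteq T$ be the fractions that they contribute. For $\omega\in[L]$, the set $\{\omega,\omega+W,\dots,\omega+(k-1)W\}$ lies in $[N]$. By the RIP, the sum of the corresponding columns has squared norm at most $3k/2$.

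Apply Equation 7 with $c_\xi=\beta_\xi\sum_{s\in[k]}e^{2\pi\mathbf isW\xi}$. For $\xi\in T'$ we have $c_\xi=k\beta_\xi$. Hence $\frac12k^2\nu(T')\le\frac32k$, that is, $\nu(T')\le3/k$.

At least $k/9$ groups are thus needed to cover $T$. Therefore $\lceil K/\lfloor r/2\rfloor\rceil\ge k/9$. □

## V. Conclusion

Theorems 1 and 2 give the following recovery result.

**Corollary 1.** *Take any list of moduli from Theorem 2 with $\epsilon=1/12$, under the hypotheses of the relevant part. Let $\hat f$ be absolutely summable, let $x$ be its restriction to $[N]$, and let $\tau\ge\sum_{\omega\notin[N]}|\hat f(\omega)|$ be given. From the samples of $f$ on the corresponding grids, $\ell_1$ minimization produces $x'$ with*
$$\|x-x'\|_1\le C_1(\sigma_k(x)+\tau).$$

*Proof:*

Let $y$ collect the DFTs in Equation 6. Each frequency outside $[N]$ contributes to one entry of $y$ per grid, so $\|\mathcal Mx-y\|_1\le K\tau$. Apply Theorem 1. □

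For exact recovery we may take $\epsilon=1/2$ in Theorem 2. Combining this with Theorem 3 gives matching bounds.

**Corollary 2.** *Let $N\ge64$, $2\le k\le N$ and $2\le M\le\sqrt N$. If $2\log^2(1000\,r\log k)\le\log\log N$, then*
$$\tfrac14\,r\log k<K^*(N,k,M)\le1000\,r\log k.$$
*Moreover, for fixed $r\ge2$ and fixed $\gamma\in(0,1)$,*
$$K^*(N,k,N^{1/r})=(\log k)^{1+o(1)}$$
*as $k\to\infty$, uniformly over all $N$ with $\log k\le(\log N)^{1-\gamma}$.*

The last statement follows by applying Theorem 2(b) with arbitrarily small values of its parameter $\gamma$.

These results are asymptotic, and our constants are far too large for practical use. Two gaps also remain. First, when $k$ and $M$ are both fixed powers of $N$, with $k^{1+\alpha}\le M\le\sqrt N$ for some fixed $\alpha>0$, we only locate $K^*$ between $\Omega(\log N)$ and $\exp(O((\log\log N)^2))$. Second, the proofs depend on common factors among the moduli. We do not know whether the prime moduli of [1] can be chosen to do as well.
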